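\documentclass{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[prop]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\toD}{\stackrel{\mathfrak{D}}{\longrightarrow}}

\begin{document}
\title[Moment Estimators for L\'evy Driven OU Processes]{An Elementary Proof of Asymptotic Normality of Moment Estimators for L\'evy Driven Ornstein-Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spiliopoulos showed that the method of moments estimators for a discretely observed L\'evy driven Ornstein-Uhlenbeck process are strongly consistent and asymptotically normal. We give a short proof of this theorem, assuming only a finite fourth moment. Asymptotic normality is reduced to the central limit theorem for independent, identically distributed variables by one application of Pythagoras' theorem. No mixing property, ergodic theorem or limit theorem for dependent variables is quoted, and no fourth order moment is computed.
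\end{abstract}

\thanks{AMS \textit{subject classifications.} Primary 62M05; secondary 60F05, 62F12.}
\maketitle

\section{Introduction}

Let $L$ be a L\'evy process and let $\lambda>0$. The associated Ornstein-Uhlenbeck (OU) process is
\begin{equation}
Y_{t}=e^{-\lambda t}Y_{0}+\int_{0}^{\lambda t}e^{s-\lambda t}\,dL_{s},\qquad t\geq0. \label{OU}
\end{equation}
Suppose that $Y$ is stationary and is observed at equally spaced times. The parameters $\mu=\E L_{1}$, $\sigma^{2}=\mathrm{Var}(L_{1})$ and $\lambda$ can then be estimated from the sample mean, the sample variance and the first few sample autocorrelations. The problem arises, for instance, in the stochastic volatility models of Barndorff-Nielsen and Shephard \cite{BNS}. Spiliopoulos \cite{S} proved that these estimators are strongly consistent and jointly asymptotically normal. Our purpose is to give a simpler proof of his theorem, which is Theorem \ref{Main} below, and of the central limit theorem behind it, Theorem \ref{CLT}.

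The idea is the following. Each statistic is essentially a sum $W_{1}+\cdots+W_{n}$ of centered functions of the driving noise. To a time interval $I$ we attach the variable
\[
Q_{I}=\sum_{i\in\mathbb{Z}}\E[W_{i}\mid\text{the noise in }I].
\]
For $I=(0,n]$ this differs from the original sum by a bounded amount in $L^{2}$. Disjoint intervals give independent variables, even when they are adjacent. Moreover, since $i$ runs over all integers, $Q_{I}$ is a conditional expectation of $Q_{J}$ whenever $I\subset J$. So when $(0,n]$ is cut into independent blocks, the mean square error is exactly a difference of variances, and it needs no further estimate.

Section 2 states the assumptions and carries out this argument. Section 3 introduces the estimators and proves their consistency, and section 4 proves their asymptotic normality. Section 5 has some closing comments.

Let us compare this with the existing proofs. The one in \cite{S} combines Masuda's theorem on exponential mixing of OU processes \cite{M} with a central limit theorem for mixing sequences. A second route is taken by Brockwell and Davis \cite[Chapter 7]{BD} for linear time series, and by Cohen and Lindner \cite{CL} and Nielsen and Pedersen \cite{NP} for L\'evy driven moving averages. There one truncates the kernel, applies the central limit theorem for $m$-dependent sequences, and removes the truncation with the help of a formula for fourth order moments. These works already require only four moments. A third route, due to Phillips and Solo \cite{PS}, decomposes the statistics algebraically into martingales and negligible terms. It needs the martingale central limit theorem, together with a law of large numbers to check its hypothesis. Thus each route makes a reduction and then invokes a limit theorem for dependent variables. In the proof below, a single reduction leads directly to i.i.d.\ variables.

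Several of our ingredients are borrowed. The central limit statement in Proposition \ref{Blocks} is classical and goes back to Ibragimov \cite{I}; we prove it in full. Projection onto sums of independent variables is H\'ajek's method \cite{H}. Adjacent blocks of fixed length, controlled by a comparison of variances, are used by Newman \cite{N} for associated variables and, together with martingales, by Peligrad \cite{P} for Markov chains. Jirak \cite{J} uses, for Berry-Esseen bounds, the fact that projecting a block sum on the noise of its block changes it by a bounded amount. What we contribute is the arrangement of these ideas around the variables $Q_{I}$, and the resulting proof of the theorem of \cite{S}.

\section{Assumptions and Preliminary Results}

Throughout, $\lambda>0$, $0<\sigma^{2}<\infty$, the variable $Y_{0}$ is independent of $\{L_{t}\}_{t\geq0}$, and
\begin{equation}
Y_{0}\stackrel{\mathfrak{D}}{=}\int_{0}^{\infty}e^{-s}\,dL_{s},\qquad \E Y_{0}^{4}<\infty. \label{Assumption}
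\end{equation}
The observations are $Y_{1},\dots,Y_{n}$. Any other time step $\Delta$ is covered by replacing $\lambda$ with $\lambda\Delta$. We write $\|\cdot\|_{p}$ for the norm of $L^{p}(P)$ and $|\cdot|$ for the Euclidean norm.

All our assertions depend only on the law of $Y$. We may therefore extend $L$ to a two-sided L\'evy process and take $Y_{0}=\int_{-\infty}^{0}e^{s}\,dL_{s}$. Put $\phi=e^{-\lambda}$ and $\tilde L_{s}=L_{s}-\mu s$. Then (\ref{OU}) becomes
\begin{equation}
X_{i}:=Y_{i}-\mu=\int_{-\infty}^{\lambda i}e^{s-\lambda i}\,d\tilde L_{s}=\sum_{j\geq0}\phi^{j}\varepsilon_{i-j}, \label{MA}
\end{equation}
where the variables $\varepsilon_{i}=\int_{\lambda(i-1)}^{\lambda i}e^{s-\lambda i}\,d\tilde L_{s}$ are i.i.d.\ and centered. This formula defines $X_{i}$ and $Y_{i}$ for all $i\in\mathbb{Z}$. For $i\geq0$ it gives
\begin{equation}
X_{i}=\phi^{i}X_{0}+U_{i},\qquad U_{i}=\sum_{j=1}^{i}\phi^{i-j}\varepsilon_{j}, \label{AR}
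\end{equation}
with $U_{i}$ independent of $X_{0}$. Since $\E X_{0}^{2}=\sigma^{2}\int_{-\infty}^{0}e^{2s}ds$, we obtain
\begin{equation}
\E Y_{0}=\mu,\qquad \gamma(h):=\mathrm{Cov}(Y_{h},Y_{0})=\frac{\sigma^{2}}{2}e^{-\lambda h},\quad h=0,1,\dots \label{Moments}
\end{equation}

\begin{rem}
In \cite{S} the L\'evy measure is assumed to have exponential moments on $\{|x|>1\}$. This implies our moment condition. Indeed, $\E L_{t}^{4}$ is finite for all $t$ as soon as the L\'evy measure integrates $x^{4}$ on that set \cite[Theorem 25.3]{Sato}. Integration by parts gives $\varepsilon_{1}=\tilde L_{\lambda}-\int_{0}^{\lambda}e^{s-\lambda}\tilde L_{s}\,ds$, and $\|\tilde L_{s}\|_{4}$ is nondecreasing for $s\geq0$ by Jensen's inequality. Hence $\|X_{0}\|_{4}\leq2\|\tilde L_{\lambda}\|_{4}/(1-\phi)$. The condition $\sigma^{2}>0$ is needed for the autocorrelations to be defined.
\end{rem}

The next proposition is the core of the paper. For an i.i.d.\ sequence $\{\xi_{i}\}_{i\in\mathbb{Z}}$, let $\F_{a,b}=\sigma(\xi_{j}:a<j\leq b)$.

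\begin{prop}\label{Blocks}
Let $W_{i}=w(\xi_{i},\xi_{i-1},\dots)$, with $w$ measurable, be centered and square integrable, and let $S_{n}=W_{1}+\cdots+W_{n}$. Suppose that
\[
C:=\sum_{k\geq1}\delta_{k}<\infty,\qquad\text{where }\ \delta_{k}=\big\|W_{k}-\E[W_{k}\mid\F_{0,k}]\big\|_{2}.
\]
Then the series $s^{2}=\E W_{0}^{2}+2\sum_{k\geq1}\E W_{0}W_{k}$ converges absolutely, and
\begin{enumerate}
\item[(a)] $\E S_{n}^{2}/n\to s^{2}$,
\item[(b)] $S_{n}/n\to0$ almost surely,
\item[(c)] $S_{n}/\sqrt n\toD N(0,s^{2})$.
\end{enumerate}
\end{prop}

\begin{proof}
For $-\infty\leq a<b<i$ we have
\begin{equation}
\big\|\E[W_{i}\mid\F_{a,b}]\big\|_{2}\leq\delta_{i-b}. \label{Forget}
\end{equation}
Indeed, $\E[W_{i}\mid\F_{b,i}]$ is centered and independent of $\F_{a,b}$, so subtracting it from $W_{i}$ does not change the left hand side.

(a) Conditioning on $\F_{-\infty,0}$ and using (\ref{Forget}), we get $|\E W_{0}W_{k}|\leq\|W_{0}\|_{2}\,\delta_{k}$ for $k\geq1$. So the series converges absolutely, and $\E S_{n}^{2}/n=\sum_{|k|<n}(1-|k|/n)\E W_{0}W_{k}$ tends to $s^{2}$.

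(b) We use Rajchman's device of passing to squares. Let $M_{l}$ be the maximum of $|S_{n}|$ over $l^{2}\leq n<(l+1)^{2}$. By (a), $\|M_{l}\|_{2}\leq\|S_{l^{2}}\|_{2}+2l\|W_{0}\|_{2}=O(l)$. Hence $\E\sum_{l}(M_{l}/l^{2})^{2}<\infty$, and $M_{l}/l^{2}\to0$ almost surely.

(c) For integers $a<b$ define
\[
Q_{a,b}=\sum_{i\in\mathbb{Z}}\E[W_{i}\mid\F_{a,b}].
\]
The terms with $i\leq a$ vanish by independence. By (\ref{Forget}), the series converges in $L^{2}$ and
\begin{equation}
\|S_{n}-Q_{0,n}\|_{2}\leq\sum_{i=1}^{n}\delta_{i}+\sum_{i>n}\delta_{i-n}\leq2C. \label{Edge}
\end{equation}
In particular, $v_{n}=\E Q_{0,n}^{2}$ satisfies $v_{n}/n\to s^{2}$.

Fix $m\geq1$ and let $k=\lfloor n/m\rfloor$. The variables $B_{j}=Q_{(j-1)m,jm}$ are i.i.d.\ and centered, with variance $v_{m}$. For $1\leq j\leq k$ the tower property gives $\E[Q_{0,n}\mid\F_{(j-1)m,jm}]=B_{j}$, and so $\E[Q_{0,n}B_{j}]=v_{m}$. Therefore
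\begin{equation}
\|Q_{0,n}-(B_{1}+\cdots+B_{k})\|_{2}^{2}=v_{n}-kv_{m}. \label{Pythagoras}
\end{equation}
By the central limit theorem for i.i.d.\ variables, $(B_{1}+\cdots+B_{k})/\sqrt n$ converges in law to $N(0,v_{m}/m)$. Since $|e^{\mathrm{i}x}-e^{\mathrm{i}y}|\leq|x-y|$, relations (\ref{Edge}) and (\ref{Pythagoras}) yield, for every real $t$,
\[
\limsup_{n\to\infty}\Big|\E e^{\mathrm{i}tS_{n}/\sqrt n}-e^{-t^{2}v_{m}/(2m)}\Big|\leq|t|\sqrt{s^{2}-v_{m}/m}.
\]
Letting $m\to\infty$ shows that $\E e^{\mathrm{i}tS_{n}/\sqrt n}\to e^{-t^{2}s^{2}/2}$.
\end{proof}

\section{Method of Moments Estimation}

Fix $d\geq1$. For $0\leq h\leq d<n$, the sample mean and autocovariances are
\[
\hat\mu_{n}=\frac1n\sum_{i=1}^{n}Y_{i},\qquad
\hat\gamma_{n}(h)=\frac1n\sum_{i=1}^{n-h}(Y_{i+h}-\hat\mu_{n})(Y_{i}-\hat\mu_{n}),
\]
and the sample autocorrelations are $\hat\rho_{n}(h)=\hat\gamma_{n}(h)/\hat\gamma_{n}(0)$. Let $K\subset\R$ be a closed set that contains $\lambda$. It may be compact, or $[0,\infty)$, or all of $\R$. Formula (\ref{Moments}) leads to the estimators of \cite{S}, namely $\hat\mu_{n}$ and
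\begin{gather*}
\hat\sigma_{n}^{2}=2\hat\gamma_{n}(0),\qquad \hat\lambda_{1,n}=-\log\hat\rho_{n}(1),\\
\hat\lambda_{2,n}=\mathop{\mathrm{argmin}}_{u\in K}\sum_{h=1}^{d}\big(\hat\rho_{n}(h)-e^{-uh}\big)^{2}.
\end{gather*}
If there are several minimizers we take the smallest, and an undefined estimator is set to zero. Note that $\hat\lambda_{1,n}$ is the case $d=1$, $K=\R$ of $\hat\lambda_{2,n}$, so it needs no separate treatment. We use the vectors
\begin{align*}
\hat\psi_{n}&=(\hat\mu_{n},\hat\gamma_{n}(0),\dots,\hat\gamma_{n}(d))^{T}, & \hat\rho_{n}&=(\hat\rho_{n}(1),\dots,\hat\rho_{n}(d))^{T},\\
\psi_{o}&=(\mu,\gamma(0),\dots,\gamma(d))^{T}, & \rho&=(e^{-\lambda},\dots,e^{-d\lambda})^{T},
\end{align*}
and $Z_{i}=(Y_{i},X_{i}^{2},X_{i+1}X_{i},\dots,X_{i+d}X_{i})^{T}$, whose mean is $\psi_{o}$.

\begin{lem}\label{Check}
For every $\beta\in\R^{d+2}$, the sequence $W_{i}=\beta^{T}(Z_{i}-\psi_{o})$ satisfies the hypotheses of Proposition \ref{Blocks} with $\xi_{i}=\varepsilon_{i+d}$.
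\end{lem}

\begin{proof}
By (\ref{Assumption}) and (\ref{MA}), only the summability of $\delta_{k}$ needs proof. Let $A=\|X_{0}\|_{4}$ and $i\geq0$. By (\ref{AR}), $\|X_{i}-U_{i}\|_{4}=A\phi^{i}$ and $\|U_{i}\|_{4}\leq2A$. The Cauchy-Schwarz inequality then gives
\[
\|X_{i+h}X_{i}-U_{i+h}U_{i}\|_{2}\leq3A^{2}\phi^{i},\qquad 0\leq h\leq d.
\]
Thus replacing every $X_{j}$ by $U_{j}$ changes $W_{i}$ by $O(\phi^{i})$ in $L^{2}$. The result is measurable with respect to $\sigma(\varepsilon_{1},\dots,\varepsilon_{i+d})=\F_{-d,i}$. Since conditional expectation is the best approximation in $L^{2}$, we get $\delta_{i+d}=O(\phi^{i})$.
\end{proof}

\begin{thm}\label{SLLN}
Almost surely, $\hat\psi_{n}\to\psi_{o}$ and $\hat\rho_{n}\to\rho$.
\end{thm}

\begin{proof}
Let $T_{n}=X_{1}+\cdots+X_{n}$, with $T_{0}=0$. Then $\hat\mu_{n}=\mu+T_{n}/n$, and expanding the product gives
\begin{equation}
n\hat\gamma_{n}(h)=\sum_{i=1}^{n-h}X_{i+h}X_{i}-\frac{T_{n}}{n}\Big(T_{n-h}-T_{h}+\frac hnT_{n}\Big). \label{Center}
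\end{equation}
By Lemma \ref{Check} and Proposition \ref{Blocks}(b), $n^{-1}\sum_{i=1}^{n}Z_{i}\to\psi_{o}$ almost surely, and in particular $T_{n}/n\to0$. Dividing (\ref{Center}) by $n$ proves the first claim. The second follows because $\gamma(0)>0$.
\end{proof}

The passage from $\hat\rho_{n}$ to $\hat\lambda_{2,n}$ is deterministic. Put $r(u)=(e^{-u},\dots,e^{-du})^{T}$, so that $\rho=r(\lambda)$.

\begin{lem}\label{Argmin}
For $x\in\R^{d}$ near $\rho$, the function $u\mapsto|x-r(u)|^{2}$ has a finite, nonempty set of minimizers on $K$, and they all tend to $\lambda$ as $x\to\rho$. If $\lambda$ is interior to $K$, then for $x$ near $\rho$ there is exactly one minimizer $F(x)$. The map $F$ is continuously differentiable, with $F(\rho)=\lambda$ and
\[
c:=\nabla F(\rho)=r'(\lambda)/|r'(\lambda)|^{2}.
\]
\end{lem}

\begin{proof}
Only points $u$ with $|x-r(u)|\leq|x-\rho|$ compete with $\lambda$, and they satisfy
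\[
|e^{-u}-e^{-\lambda}|\leq|r(u)-\rho|\leq2|x-\rho|.
\]
For $x$ near $\rho$ this confines them to a compact interval, which shrinks to $\lambda$ as $x\to\rho$. So minimizers exist and tend to $\lambda$. There are finitely many, because the objective is a nonconstant polynomial in $e^{-u}$.

If $\lambda$ is interior to $K$, then for $x$ near $\rho$ every minimizer is interior too, and solves $g(x,u):=r'(u)^{T}(r(u)-x)=0$. At $(\rho,\lambda)$ we have $g=0$, $\partial_{u}g=|r'(\lambda)|^{2}>0$ and $\nabla_{x}g=-r'(\lambda)$. The implicit function theorem gives the remaining claims.
\end{proof}

Theorem \ref{SLLN} and Lemma \ref{Argmin}, applied with $x=\hat\rho_{n}$, give strong consistency.

\begin{cor}\label{Consistency}
Almost surely, the minimizer $\hat\lambda_{2,n}$ exists and is locally unique for all large $n$, and
\[
\hat\theta_{n}:=(\hat\mu_{n},\hat\sigma_{n}^{2},\hat\lambda_{2,n})^{T}\longrightarrow\theta_{o}:=(\mu,\sigma^{2},\lambda)^{T}.
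\]
\end{cor}

In particular, $\hat\lambda_{2,n}$ is eventually positive. The convention in \cite{S} of replacing a negative estimate by zero therefore affects none of the limits.

\section{Asymptotic Normality of the Moment Estimators}

We first treat the sample moments and then the parameters. Normal laws are allowed to be degenerate.

\begin{thm}\label{CLT}
Let $\Gamma_{i}=\E[(Z_{1}-\psi_{o})(Z_{i+1}-\psi_{o})^{T}]$. Then the series
\[
\Sigma=\Gamma_{0}+\sum_{i\geq1}(\Gamma_{i}+\Gamma_{i}^{T})
\]
converges absolutely, and $\sqrt n(\hat\psi_{n}-\psi_{o})\toD N(0,\Sigma)$.
\end{thm}

\begin{proof}
By Lemma \ref{Check}, Proposition \ref{Blocks} applies to $W_{i}=\beta^{T}(Z_{i}-\psi_{o})$ for every $\beta$. The series for $s^{2}$ is, term by term, the series for $\beta^{T}\Sigma\beta$. So $\Sigma$ converges absolutely, by polarization. Part (c) and the Cram\'er-Wold device give
\[
\frac{1}{\sqrt n}\sum_{i=1}^{n}(Z_{i}-\psi_{o})\toD N(0,\Sigma).
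\]
By part (a), $\|T_{n}\|_{2}=O(\sqrt n)$, so the last term of (\ref{Center}) is bounded in $L^{1}$. The same is true of the $h$ products $X_{i+h}X_{i}$ with $n-h<i\leq n$. Hence $n\hat\psi_{n}-\sum_{i=1}^{n}Z_{i}$ is bounded in $L^{1}$. After division by $\sqrt n$ it tends to zero in probability, and Slutsky's lemma finishes the proof.
\end{proof}

\begin{rem}
In \cite[Theorem 4.1]{S} the covariance is written as $\Gamma_{0}+2\sum_{i\geq1}\Gamma_{i}$. That matrix need not be symmetric: by (\ref{AR}), the $(1,2)$ and $(2,1)$ entries of $\Gamma_{i}$ are $\phi^{2i}\E X_{0}^{3}$ and $\phi^{i}\E X_{0}^{3}$. It should be read as its symmetric part $\Sigma$, which has the same quadratic form. The case $d=0$ of that theorem follows by keeping the first two coordinates.
\end{rem}

Recall the delta method \cite[Theorem 3.1]{V}: if $\sqrt n(V_{n}-v)\toD V$ and $H$ is differentiable at $v$, then $\sqrt n(H(V_{n})-H(v))\toD H'(v)V$.

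\begin{cor}\label{Rho}
Let $R$ be the $d\times(d+2)$ matrix $\gamma(0)^{-1}[\,0\mid-\rho\mid I_{d}\,]$. Then $\sqrt n(\hat\rho_{n}-\rho)\toD N(0,R\Sigma R^{T})$.
\end{cor}

\begin{proof}
The map $(y,g_{0},\dots,g_{d})\mapsto(g_{1},\dots,g_{d})^{T}/g_{0}$ sends $\hat\psi_{n}$ to $\hat\rho_{n}$ and has derivative $R$ at $\psi_{o}$. Apply the delta method to Theorem \ref{CLT}.
\end{proof}

\begin{thm}\label{Main}
Let $\lambda$ be interior to $K$, as it is for $K=[0,\infty)$ and for $K=\R$. Near $\psi_{o}$ define
\[
H(y,g_{0},\dots,g_{d})=\big(y,\ 2g_{0},\ F(g_{1}/g_{0},\dots,g_{d}/g_{0})\big)^{T}.
\]
Then $\hat\theta_{n}\to\theta_{o}$ almost surely, and
\[
\sqrt n(\hat\theta_{n}-\theta_{o})\toD N\big(0,\,H'(\psi_{o})\,\Sigma\,H'(\psi_{o})^{T}\big),
\]
where the rows of $H'(\psi_{o})$ are $(1,0,\dots,0)$, $(0,2,0,\dots,0)$ and $c^{T}R$.
\end{thm}

\begin{proof}
The first claim is Corollary \ref{Consistency}. By Lemma \ref{Argmin} and the chain rule, $H$ is differentiable at $\psi_{o}$ with the stated derivative, and $H(\psi_{o})=\theta_{o}$. By Theorem \ref{SLLN}, almost surely $\hat\theta_{n}=H(\hat\psi_{n})$ for all large $n$. The second claim now follows from Theorem \ref{CLT} and the delta method.
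\end{proof}

\section{Discussion}

We have recovered the consistency and asymptotic normality results of \cite{S}, for every number of lags and with a fourth moment in place of exponential moments. The dependence between the observations is handled by the bound (\ref{Edge}) and the identity (\ref{Pythagoras}).

The quadratic form of the statistics played no part in Proposition \ref{Blocks}. If $p$ is a positive integer and $\E Y_{0}^{2p}<\infty$, then (\ref{AR}) and H\"older's inequality give $\|X_{i}^{p}-U_{i}^{p}\|_{2}=O(\phi^{i})$, and likewise for lower powers. So the same proposition shows that the sample moments of order at most $p$ are strongly consistent and jointly asymptotically normal.

\end{document}
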